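\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\ReLU}{ReLU}

\title{Neural Operators Can Cluster by Comparing Two Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sampling-based neural operator sees only finitely many values of its input function. The universal clustering theorem of Li, Lara Benitez, Hong, Kratsios, McNicholas and de Hoop states that its decision regions can nevertheless converge, in the upper Kuratowski sense, to prescribed clusters in a reproducing kernel Hilbert space.

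We prove this theorem in about a page by writing the networks down. Each logit is a constant plus a difference of two squared distances to finite sets. A ReLU network computes this difference exactly, and convergence follows from the triangle inequality. No universal approximation theorem and no compactness argument is used. The same proof gives two-sided Kuratowski convergence for arbitrary non-empty closed classes, assuming only that the Hilbert space is separable.
\end{abstract}

\section{Introduction}\label{s:intro}

Most approximation theory for neural operators concerns the values of a map. Clustering concerns the sets obtained by thresholding those values. Li et al.~\cite[Theorem~1]{Li} gave a guarantee of this second kind: sampling-based neural operators approximate $K$-means clusters in a reproducing kernel Hilbert space (RKHS), in the upper Kuratowski sense. Their proof passes through Riesz bases, a universal approximation theorem for neural operators, spaces of Sierpi\'nski-valued maps, and a comparison theorem for topologies on closed sets.

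In this paper we replace those tools by one cancellation. We would like to assign a function $h$ to a class when it is close to a finite set $P$ of prototypes of that class. If the prototypes are finite kernel expansions, then the squared distance $d(h,P)^2$ equals $\|h\|^2$ minus a maximum of affine functions of finitely many samples of $h$. Only the term $\|h\|^2$ is out of the network's reach. It cancels in
\[
    d(h,P)^2-d(h,D)^2,
\]
where $D$ is a second finite set of kernel expansions. As $D$ fills out the space, the subtracted term tends to zero, and the desired test is recovered.

\subsection{Problem Formulation}

Let $\HH$ be a real RKHS on a non-empty set $\XX$, with kernel $\kappa$, and let $\KK\subseteq\HH$. Centers $f_1,\dots,f_K\in\KK$ determine the \emph{true clusters}
\begin{equation}\label{eq:true}
    C_k=\big\{h\in\KK:\ \|h-f_k\|\le\|h-f_j\|\text{ for all }j\big\},
    \qquad k=1,\dots,K.
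\end{equation}
Each $C_k$ contains $f_k$, and is closed in $\KK$ because the norm is continuous.

Fix throughout a continuous increasing surjection $\sigma:\RR\to(0,1)$ and a threshold $0<\gamma<1$. The set $\{t:\sigma(t)\ge\gamma\}$ is a half-line $[\theta,\infty)$. A map $\hat f:\HH\to\RR^K$ determines the \emph{learned clusters}
\begin{equation}\label{eq:learned}
    C_k^{\hat f}
    =\big\{h\in\HH:\ \sigma(\hat f(h)_k)\ge\gamma\big\}
    =\big\{h\in\HH:\ \hat f(h)_k\ge\theta\big\}.
\end{equation}
The problem is to find neural operators $\hat f_n$ whose learned clusters converge to the true ones. In~\cite{Li} this is done when the centers are distinct, $\KK$ is locally compact, and $\HH$ has a complete interpolating sampling (CIS) sequence.

\subsection{Outline}

Section~\ref{s:setting} gives the definitions and the one lemma we need. Section~\ref{s:main} states the theorem, and Section~\ref{s:kmeans} adds a fixed-size variant for $K$-means. Section~\ref{s:related} discusses earlier work. All proofs are in Appendix~\ref{s:proofs}.

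\section{Clusters and Samples in Hilbert Spaces}\label{s:setting}

We first fix the mode of convergence and then the model class. We write $d(h,E)=\inf_{e\in E}\|h-e\|$, with $d(h,\emptyset)=\infty$, and $\overline E$ for the closure of $E$ in $\HH$.

\subsection{Kuratowski Convergence of Cluster Sets}

Let $M\subseteq\HH$ and let $E_1,E_2,\ldots\subseteq M$. The \emph{upper} and \emph{lower Kuratowski limits} of $(E_n)$ in $M$ are, respectively,
\[
    \Big\{g\in M:\ \liminf_{n\to\infty}d(g,E_n)=0\Big\}
    \qquad\text{and}\qquad
    \Big\{g\in M:\ \lim_{n\to\infty}d(g,E_n)=0\Big\};
\]
see~\cite[Chapter~4]{RW}. We write ``$E_n\to E$ in $M$'' when both limits equal $E$.

Upper Kuratowski convergence is described in two ways in~\cite{Li}. The first requires the upper limit to equal $E$. The second requires $\delta_E(g)\le\liminf_n\delta_{E_n}(g_n)$ whenever $g_n\to g$ in $M$, where $\delta_E$ is $0$ on $E$ and $\infty$ elsewhere. The second condition is weaker, since it holds when every $E_n$ is empty. We prove both.

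\subsection{Sampling-Based Neural Operators and Kernel Expansions}

The reproducing property reads $\langle h,\kappa(\cdot,x)\rangle=h(x)$. The model class of~\cite[Definition~1]{Li} can therefore be described as follows.

\begin{definition}[Sampling-Based Neural Operators]
A \emph{sampling-based neural operator} (SNO) is a map $\hat f:\HH\to\RR^K$ of the form
\[
    \hat f(h)=A_L\circ\ReLU\circ A_{L-1}\circ\dots\circ\ReLU\circ A_1\big(h(x_1),\dots,h(x_S)\big).
\]
Here $x_1,\dots,x_S\in\XX$, the $A_l$ are affine maps between Euclidean spaces, and $\ReLU(t)=\max\{t,0\}$ acts on each coordinate.
\end{definition}

Let $\HH_0=\operatorname{span}\{\kappa(\cdot,x):x\in\XX\}$ be the space of finite kernel expansions. It is dense in $\HH$, because a function orthogonal to it vanishes everywhere.

A CIS sequence $(x_\lambda)$ is, by definition, countable and satisfies among other things $\|h\|^2\le B\sum_\lambda|h(x_\lambda)|^2$ for some constant $B$ and all $h\in\HH$. Hence only $0$ is orthogonal to all of the countably many functions $\kappa(\cdot,x_\lambda)$, and so $\HH$ is separable. This is the only consequence of the CIS assumption that we use.

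\begin{lemma}[SNOs Compare Distances Exactly]\label{lem:exact}
Let $D,P_1,\dots,P_K$ be non-empty finite subsets of $\HH_0$, and let $b\in\RR$. Then
\[
    h\longmapsto\big(b+d(h,D)^2-d(h,P_k)^2\big)_{k=1}^K
\]
is an SNO. Its depth and hidden widths depend only on $K$ and the sizes of these sets.
\end{lemma}

\section{Universal Clustering of Closed Classes}\label{s:main}

The proof does not use the shape of the clusters, so we state the result for general closed classes.

\begin{theorem}[Universal Clustering]\label{thm:main}
Let $\HH$ be a separable RKHS, for instance one with a CIS sequence. Let $\KK\subseteq\HH$, and let $C_1,\dots,C_K$ be non-empty relatively closed subsets of $\KK$, for instance the clusters~\eqref{eq:true}. Then there is a sequence of SNOs $(\hat f_n)_{n\ge1}$ such that, for every $k=1,\dots,K$,
\begin{equation}\label{eq:limits}
    C_k^{\hat f_n}\to\overline{C_k}\ \text{ in }\HH
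    \qquad\text{and}\qquad
    C_k^{\hat f_n}\cap\KK\to C_k\ \text{ in }\KK.
\end{equation}
Moreover, whenever $g_n\to g\in\KK$,
\begin{equation}\label{eq:delta}
    \delta_{C_k}(g)\le\liminf_{n\to\infty}\delta_{C_k^{\hat f_n}}(g_n).
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{s:proof-main}.
\end{proof}

Theorem~\ref{thm:main} contains~\cite[Theorem~1]{Li} whether the limit there is taken in $\KK$ or in $\HH$. If $C_k$ is closed in $\HH$, both limits in~\eqref{eq:limits} equal $C_k$. If it is not, no upper limit in $\HH$ can equal $C_k$, since upper limits are closed, and the equality must be read in $\KK$. Theorem~\ref{thm:main} also covers the non-convex and disconnected classes announced in the abstract of~\cite{Li}.

\section{An Illustration: $K$-Means with Hidden Layers of Fixed Size}\label{s:kmeans}

The clusters~\eqref{eq:true} are themselves defined by comparing distances. If only convergence in $\KK$ is wanted, Lemma~\ref{lem:exact} can be applied with a single prototype for each cluster. Only the number of samples then grows, and even separability is unnecessary. This variant is not used in the proof of Theorem~\ref{thm:main}.

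\begin{proposition}[One Prototype per Cluster]\label{prop:kmeans}
Let $\KK$ be any non-empty subset of any RKHS, and let $C_1,\dots,C_K$ be given by~\eqref{eq:true}. There are SNOs $\hat f_n$, with depth and hidden widths depending only on $K$, such that $C_k^{\hat f_n}\cap\KK\to C_k$ in $\KK$ for every $k$. Moreover, each $h\in\KK$ receives exactly its true labels for all large $n$.
\end{proposition}

\section{Related Work}\label{s:related}

The theorem comes from one line of research and the ingredients of our proof from another.

\subsection{Universal Classification and Clustering}

The problem, the model class and the original theorem are due to Li et al.~\cite{Li}, whose proof is the only earlier one we know. It has four steps. The first two follow the universal classification theorem of Kratsios and Bilokopytov~\cite[Theorem~3.11]{KB}: the classes are encoded by continuous soft classifiers, and density is transferred to Sierpi\'nski-valued maps with the compact-open topology. The third obtains a Riesz basis from the CIS sequence in order to invoke a universal approximation theorem for neural operators. The fourth uses local compactness, a theorem of Dolecki, Greco and Lechicki~\cite{DGL}, and results on epigraphical convergence to return to closed sets. None of these results is used or reproved here. Quantitative approximation of functionals on an RKHS from point samples is studied by Zhou, Suh, Cheng and Huo~\cite{ZSCH}; we do not need it either.

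\subsection{Nearest-Neighbor Networks}

The facts behind Lemma~\ref{lem:exact} are classical. The representation of $\|h\|^2-d(h,P)^2$ as a supremum of affine functions is associated with Asplund~\cite{Asplund}. Computing a maximum by a binary tree of ReLU units is standard; see Arora, Basu, Mianjy and Mukherjee~\cite{ABMM}. In finite dimensions, the cancellation of $\|h\|^2$ underlies the nearest-neighbor and Voronoi networks of Murphy~\cite{Murphy}, Bose and Garga~\cite{BG}, Wu and Xiu~\cite{WX}, and Verma et al.~\cite{Verma}. Proposition~\ref{prop:kmeans} is a kernel version of such networks. Our contribution is to compare the prototypes with a set that fills out the whole space, which yields the inclusions~\eqref{eq:sandwich} and with them the theorem.

\section{Conclusion}

Universal clustering follows from the density of kernel expansions, an exact formula for the maximum of two numbers, and the triangle inequality. Local compactness and interpolation play no role, and the convergence is two-sided. Like the original theorem, this is a statement about expressivity. It does not assert that a training procedure finds the networks.

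\appendix
\section{Proofs}\label{s:proofs}

\subsection{Proof of Lemma~\ref{lem:exact}}

Choose $x_1,\dots,x_S$ so that every $p\in D\cup P_1\cup\dots\cup P_K$ can be written as $p=\sum_s c_{p,s}\kappa(\cdot,x_s)$. Then
\[
    \ell_p(h):=\|h\|^2-\|h-p\|^2=2\sum_{s=1}^S c_{p,s}\,h(x_s)-\|p\|^2
\]
is affine in the samples $h(x_1),\dots,h(x_S)$, and
\[
    b+d(h,D)^2-d(h,P_k)^2=b+\max_{p\in P_k}\ell_p(h)-\max_{p\in D}\ell_p(h).
\]
Repeat entries so that all $K+1$ maxima run over lists of the same length $2^r$, with $r\ge1$. Since
\[
    \max\{u,v\}=\ReLU(u-v)+\ReLU(v)-\ReLU(-v),
\]
one hidden layer, with three units for each pair of entries, halves every list. So $r$ hidden layers compute all the maxima, and the final affine map takes the differences and adds $b$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{s:proof-main}

\subsubsection*{Step 1 - The Networks}

Every subset of a separable metric space is separable. We may therefore choose a sequence in $\HH_0$ that is dense in $\HH$; let $D_n$ be the set of its first $n$ terms. Likewise, let $Q_{k,n}$ be the set of the first $n$ terms of a dense sequence in $C_k$. Move each point of $Q_{k,n}$ by at most $1/n$ into $\HH_0$, and call the resulting set $P_{k,n}$. By Lemma~\ref{lem:exact}, the formula
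\begin{equation}\label{eq:network}
    \hat f_n(h)_k=\theta+n^{-2}+d(h,D_n)^2-d(h,P_{k,n})^2,
    \qquad k=1,\dots,K,
\end{equation}
defines an SNO.

\subsubsection*{Step 2 - Two Inclusions}

Fix $k$ and write $E_n=C_k^{\hat f_n}$. By~\eqref{eq:learned} and~\eqref{eq:network}, we have $h\in E_n$ exactly when
\[
    d(h,P_{k,n})^2\le d(h,D_n)^2+n^{-2}.
\]
This inequality holds for $h\in Q_{k,n}$, since then $d(h,P_{k,n})\le1/n$. Whenever it holds, it gives $d(h,P_{k,n})\le d(h,D_n)+1/n$, and every point of $P_{k,n}$ is within $1/n$ of $C_k$. Hence
\begin{equation}\label{eq:sandwich}
    Q_{k,n}\ \subseteq\ E_n\ \subseteq\ \big\{h\in\HH:\ d(h,C_k)\le d(h,D_n)+2/n\big\}.
\end{equation}

\subsubsection*{Step 3 - Passing to the Limit}

If $g\in\overline{C_k}$, the first inclusion and $Q_{k,n}\subseteq\KK$ give
\[
    d(g,E_n)\le d(g,E_n\cap\KK)\le d(g,Q_{k,n})\longrightarrow0.
\]
If $g\notin\overline{C_k}$, write $d(g,C_k)=3\rho>0$. For all large $n$ we have $d(g,D_n)+2/n\le\rho$, and then every $h$ with $\|h-g\|<\rho$ satisfies
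\[
    d(h,D_n)+2/n<2\rho<d(h,C_k).
\]
By the second inclusion, the open ball of radius $\rho$ about $g$ misses $E_n$ for all large $n$.

Since $\overline{C_k}\cap\KK=C_k$, these two cases prove both limits in~\eqref{eq:limits}. They also give~\eqref{eq:delta}. Its left side is $0$ if $g\in C_k$. If $g\in\KK\setminus C_k$, then $g_n$ eventually lies in the ball above, so its right side is $\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:kmeans}}

The continuous function $\Psi_k(h)=\min_{1\le j\le K}\|h-f_j\|^2-\|h-f_k\|^2$ is zero on $C_k$ and negative on $\KK\setminus C_k$. Choose $p_{j,n}\in\HH_0$ with $\|p_{j,n}-f_j\|\le n^{-2}$, and put
\[
    \hat f_n(h)_k=\theta+\frac1n+\min_{1\le j\le K}\|h-p_{j,n}\|^2-\|h-p_{k,n}\|^2.
\]
This is the SNO of Lemma~\ref{lem:exact} with $D=\{p_{1,n},\dots,p_{K,n}\}$ and $P_k=\{p_{k,n}\}$. These sets have at most $K$ elements, so one choice of hidden layer sizes serves for all $n$. Since $\big|\|h-p_{j,n}\|^2-\|h-f_j\|^2\big|\le n^{-2}(2\|h-f_j\|+1)$, we have
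\[
    \hat f_n(h)_k-\theta=\Psi_k(h)+\frac1n+O(n^{-2})
\]
uniformly on bounded sets. If $h\in C_k$, the right side is positive for all large $n$. If $h\in\KK\setminus C_k$, then $\Psi_k\le\Psi_k(h)/2<0$ on a ball about $h$, and this ball misses $C_k^{\hat f_n}$ for all large $n$. Both assertions follow. \qed

\end{document}
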